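# How Far Can an Incremental Algorithm Color a Random Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract**: The edges of a random graph arrive one at a time, and a proper $q$-coloring has to be kept throughout. We ask up to which average connectivity this can be done by small rearrangements, if computing time is unlimited but the future edges are unknown. For large $q$ the answer is
$$2q\log q-(2+o(1))\,\frac{q}{\log q}.$$
Below this threshold, with high probability, a number of recolorings per edge independent of the size of the graph suffices. Above it, every algorithm must at some step recolor a positive fraction of all vertices. The threshold is asymptotically twice the clustering and rigidity thresholds, and it lies strictly below the freezing transition. It comes from a transition in the geometry of atypical clusters. In the large $q$ limit we compute the smallest overlap between two colorings of one cluster. It vanishes below the threshold and grows with exponent $1/3$ above it. Our algorithm is not efficient: the results concern the size of rearrangements, not the time needed to find them.

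**Keywords**: Random graph coloring, incremental algorithms, rearrangements, clustering of solutions, phase transitions.

## 1 Incremental coloring

*We define incremental algorithms, recall why they are expected to stop, and state where the best of them does stop.*

### 1.1 Setting

List the pairs of $N$ vertices in a uniformly random order $e_1,e_2,\dots$. Let $G_t$ be the graph of the first $t$ pairs, and write $G(c)=G_{\lfloor cN/2\rfloor}$. Colorings are always proper. We write $\sigma_i$ for the class of color $i$ in $\sigma$; it may be empty.

A *move* changes the color of one vertex, and *clusters* are the connected components of the set of $q$-colorings under moves. The *overlap*
$$Q(\sigma,\tau)=q\sum_{i,j}\big(|\sigma_i\cap\tau_j|/N\big)^2$$
ignores the names of the colors. For classes of equal size it is $1$ when the two partitions agree and $1/q$ when they are independent.

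An *incremental algorithm* outputs at each time $t$ a $q$-coloring of $G_t$, or gives up. It may use $e_1,\dots,e_t$, its own randomness, and any amount of computation. Its *rearrangement* at time $t$ is the set of vertices whose color has just changed. It *reaches* $c$ if it does not give up at any time $t\le cN/2$.

We put
$$L=\log q,\qquad c=c(u)=2q\lambda,\qquad \lambda=L-u/L,$$
with $u>0$ fixed. The limit $N\to\infty$ is taken first, and "w.h.p." refers to it. Error terms that do not involve the size of the graph refer to $q\to\infty$.

### 1.2 A loose end

Krzakala and Kurchan [KK07] observed numerically that a simple incremental algorithm colors random graphs beyond the clustering transition. Zdeborová [Zde08, sec. 4.4.2] used such algorithms to link freezing with hardness. In her argument the algorithm lives in a shrinking cluster, and it cannot choose a good cluster because it does not know the coming constraints. It should therefore be in trouble before the freezing transition, where all clusters acquire frozen variables. This leaves open how far the *best* incremental algorithm can go.

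The rigorous results leave a factor of two for the answer.

- Below $(1-o(1))q\log q$ all colorings form one cluster [AF18]; see also [AFP17].
- Above $(1+o(1))q\log q$ typical colorings lie in small clusters with frozen variables [AC08, Mol12].
- The colorability threshold is $2q\log q-\log q-O(1)$ [CV13, Coj13].

A coloring with an unused color has no frozen variables. Hence the freezing transition is at least $2q\log q-3\log q-O(1)$.

Atypical solutions can behave very differently from typical ones. Examples are the unfrozen bicolorings predicted in [BDSZ16] and the wide clusters of the binary perceptron [ALS22]. The number of recolorings per update has also been studied for worst-case graphs [BCK+19]. We know of no earlier work that locates the threshold considered here, or the width of the widest cluster of colorings.

### 1.3 Summary of the results

**Theorem 1.** *Fix $u>0$ and let $q\ge q_0(u)$.*

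*(a) If $u>1$, there are a constant $C=C(q,u)$ and an incremental algorithm that w.h.p. reaches $c(u)$ with every rearrangement of size at most $C$.*

*(b) If $u<1$, there is $\gamma=\gamma(u)>0$ such that, for every incremental algorithm, the probability of reaching $c(u)$ with every rearrangement of size at most $\gamma N$ tends to zero.*

To describe the clusters, define
$$\Phi(\delta)=\delta+\frac{\delta\log^2\delta}{1-\delta},\qquad \Phi(1)=1 .$$
Since $\Phi'(\delta)=\big(1+\frac{\log\delta}{1-\delta}\big)^2$, this is an increasing bijection of $(0,1]$. Let $\delta(u)$ solve $\Phi(\delta)=\min(u,1)$.

**Theorem 2.** *Fix $u,\varepsilon>0$. There are $\gamma>0$ and $q_0$ such that for $q\ge q_0$ the following holds w.h.p. in $G(c(u))$.*

*(a) Some cluster contains two colorings with $Q\le 1-\delta(u)+\varepsilon$.*

*(b) If two $q$-colorings are joined by a sequence of $q$-colorings whose consecutive members differ on at most $\gamma N$ vertices, then $Q\ge 1-\delta(u)-\varepsilon$.*

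Thus for $u\ge1$ a single cluster contains essentially unrelated colorings. For $u<1$ every cluster remembers a positive fraction of its color classes, and $1-\delta(u)\sim(12(1-u))^{1/3}$ as $u\uparrow1$.

**Where the formula comes from —** Write the class sizes as $(1+y_i/L)N/q$. The available entropy limits the variance of the $y_i$ to $u$. On the other hand, a fraction $z$ of the classes can be repartitioned only if they are small: the mean of their $y_i$ must be at most $\log z$. A path that renews a fraction $\delta$ of the classes has to meet this condition for every $z\le\delta$. The cheapest profile that does so is
$$g_\delta(z)=\begin{cases}1+\log z,&0<z\le\delta,\\[2pt] \bar g:=-\dfrac{\delta\log\delta}{1-\delta},&\delta<z\le1,\end{cases}
\qquad \int_0^1 g_\delta=0,\quad \int_0^1 g_\delta^2=\Phi(\delta). \tag{1}$$
It is nondecreasing because $\log\delta\le\delta-1$. The profile $g_1$ is the one obtained by repeatedly removing a nearly largest independent set. Sections 2 and 3 turn this outline into a proof.

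## 2 Confinement

*We show that for $u<1$ no cluster, however atypical, can renew all its color classes. The obstruction is related to overlap gaps [Gam21], but the position of the gap depends on the class sizes of the starting coloring.*

### 2.1 Three first moment bounds

We compute in the binomial graph $G(N,c/N)$. The failure probabilities are exponentially small in $N$, so the conclusions transfer to $G(c)$ by conditioning on the number of edges. The same applies to Appendices A and B.

Suppose there are $e^{NS+o(N)}$ configurations of sets with prescribed sizes, and each forbids $EN^2+O(N)$ edges. We call $S-cE$ their *exponent*. There are only polynomially many choices of sizes. So w.h.p. no configuration occurs whose exponent is below a given negative number, which may depend on $q$. We write $h$ for the binary entropy.

**Lemma 3.** *W.h.p. every independent set has at most $(1+2/L)N/q$ vertices, and every $q$-coloring, with $|\sigma_i|=(1+y_i/L)N/q$, satisfies $\frac1q\sum_i y_i^2\le u+o(1)$.*

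*Proof.* Independent sets of size $xN/q$ have exponent at most $\frac xq(L+1-\log x-\lambda x)$. This is negative at $x=1+2/L$. Since $\sum_i y_i=0$, colorings have exponent at most
$$L-\frac c2\sum_i\Big(\frac{|\sigma_i|}N\Big)^2=\frac uL-\frac{\lambda}{L^2}\cdot\frac1q\sum_i y_i^2 .\qquad\square$$

In particular, summing over one coloring contributes at most $u/L$ to an exponent. For the rest of this section $u<1$.

Given colorings $\sigma,\tau$, call $(i,j)$ *matched* if $|\sigma_i\cap\tau_j|\ge0.9N/q$. By Lemma 3, each class lies in at most one matched pair. Let $R(\sigma,\tau)$ be the set of unmatched colors of $\sigma$. The next lemma is a form of the separability of [CV13] that holds for all colorings.

**Lemma 4.** *W.h.p., for all $\sigma,\tau$, both $\sum|\sigma_i\setminus\tau_j|$ and $\sum|\tau_j\setminus\sigma_i|$, summed over matched pairs, are at most $2N/L^2$.*

*Proof.* Call the sums $\xi N$ and $\zeta N$. By symmetry assume $\zeta\le\xi$; Lemma 3 gives $\xi<1/2$. We count $\tau$ together with the matched classes of $\sigma$.

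Given $\tau$ and its matched colors, these classes are specified by $\zeta N$ removed vertices and $\xi N$ added vertices, each added vertex carrying a label $j$. An added vertex has no neighbor in $\sigma_i\cap\tau_j$, and $\tau$ forbids none of these edges. The exponent is therefore at most
$$u/L+2h(\xi)+\xi L-1.8\lambda\xi .$$
For $\xi\ge2/L^2$ we have $h(\xi)=o(\xi L)$, so this is at most $1/L-0.7\xi L\le-0.4/L$. $\square$

We will use the following inequality twice. Let $\psi(m,\mu)=m\log(m/\mu)-m+\mu\ge0$. For large $q$ and any $c\le2qL$,
$$\frac c2m^2\le\psi(m,\mu)+mL^{-19}\qquad\text{if } m\le\frac{0.9}{q},\quad \mu\le\frac{L^2}{q^2}. \tag{2}$$
This is clear for $m\le L^{-20}/q$. For larger $m$ we have $\psi\ge m(L-22\log L-1)\ge0.9Lm\ge\frac c2m^2$.

**Lemma 5.** *W.h.p., uniformly over all $\sigma,\tau$, the quantities $\delta=|R(\sigma,\tau)|/q$ and $Y=\frac1q\sum_{i\in R(\sigma,\tau)}y_i$ satisfy $Y\le\delta\log\delta+o(1)$.*

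*Proof.* Lemma 3 gives $|Y|\le\sqrt\delta$, so we may assume $\delta\ge1/L$. Write $R=R(\sigma,\tau)$. Let $U$ and $W$ be the unions of the unmatched classes of $\sigma$ and of $\tau$, respectively. Put $a_i=|\sigma_i\cap W|/N$ for $i\in R$. By Lemma 4, $|U\triangle W|\le4N/L^2$. Hence
$$\frac{|W|}N=\delta+\frac YL+O(L^{-2}),\qquad \sum_{i\in R}a_i=\delta+\frac YL+O(L^{-2}). \tag{3}$$

We count $\tau$ together with the independent sets $\sigma_i\cap W$, $i\in R$. For unmatched $j$ put $b_j=|\tau_j|/N$, $m_{ij}=|\sigma_i\cap\tau_j|/N$ and $m_{0j}=|\tau_j\setminus U|/N$. The exponent is at most
$$\frac uL+\sum_{j\text{ unmatched}}\Big[\sum_{i\in R\cup\{0\}}m_{ij}\log\frac{b_j}{m_{ij}}+\frac c2\sum_{i\in R}m_{ij}^2\Big]-\frac c2\sum_{i\in R}a_i^2 .$$
The terms $m_{ij}^2$ account for the edges already forbidden by $\tau$.

With $\mu_j=b_j/(|R|+1)\le L^2/q^2$, the first sum in the bracket equals $b_j\log(|R|+1)-\sum_i\psi(m_{ij},\mu_j)$. By (2) and (3), the brackets add up to at most
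$$\frac{|W|}{N}(L+\log\delta)+o(1)=\delta L+Y+\delta\log\delta+o(1).$$
By Cauchy–Schwarz and (3),
$$\frac c2\sum a_i^2\ge\frac\lambda\delta\Big(\sum a_i\Big)^2\ge\lambda\Big(2\sum a_i-\delta\Big)=\delta L+2Y+o(1).$$
So the exponent is at most $\delta\log\delta-Y+o(1)$. W.h.p. it is at least $-1/L$ for every configuration that occurs. $\square$

### 2.2 Every cluster keeps some classes

**Proposition 6.** *Let $u<1$ and $\delta(u)<\delta^*<1$. There is $\gamma>0$ such that for large $q$ the following holds w.h.p. If $\sigma=\tau^0,\tau^1,\dots$ are $q$-colorings and consecutive ones differ on at most $\gamma N$ vertices, then $|R(\sigma,\tau^s)|<\delta^*q$ for all $s$.*

*Proof.* Put $\delta_s=|R(\sigma,\tau^s)|/q$. By Lemma 3, all but $O(q/L^2)$ classes of $\sigma$ have at least $0.975N/q$ vertices. In particular $\delta_0=o(1)$. Together with Lemma 4, this shows that all but $O(q/L^2)$ matched pairs have $|\sigma_i\cap\tau^s_j|\ge0.95N/q$. To unmatch such a class, one must recolor $0.05N/q$ of its vertices. Thus $\delta_{s+1}\le\delta_s+21\gamma$ for large $q$.

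Suppose that some $\delta_s\ge\delta^*$. Then every $z\in[0,\delta^*]$ is within $21\gamma$ of some $\delta_s$. Arrange the $y_i$ of $\sigma$ in increasing order as a step function $y$ on $[0,1]$, and put
$$\Delta(z)=\int_0^z y-z\log z .$$
Lemma 5 gives $\Delta(\delta_s)\le o(1)$ for all $s$. Both $y$ and $1+\log z$ have $L^2$-norm at most $1$, so $|\Delta(z)-\Delta(z')|\le2\sqrt{|z-z'|}$. Therefore
$$\Delta(z)\le\min(10\sqrt\gamma,\,2\sqrt z)\le5(\gamma z)^{1/4}\qquad(0\le z\le\delta^*).$$

Let $g=g_{\delta^*}$. The measure $dg$ is positive and carried by $(0,\delta^*]$, where $\int_0^z(y-g)=\Delta(z)$. We integrate by parts. The boundary terms vanish, because $\int_0^1(y-g)=0$ and $|\Delta(z)|\le2\sqrt z$. This gives
$$\int y^2\ \ge\ \int g^2+2\int(y-g)g\ =\ \Phi(\delta^*)-2\int\Delta\,dg\ \ge\ \Phi(\delta^*)-10\gamma^{1/4}\int z^{1/4}\,dg .$$
The last integral is finite and depends only on $\delta^*$. Since $\Phi(\delta^*)>u$, a small enough $\gamma$ contradicts Lemma 3. $\square$

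**Proof of Theorem 2(b) —** There is nothing to prove for $u\ge1$. For $u<1$ take $\delta^*<\delta(u)+\varepsilon/2$ in Proposition 6. Using $qm^2\ge2m-1/q$ and Lemmas 3 and 4,
$$Q(\sigma,\tau)\ge\sum_{\text{matched}}\Big(\frac{2|\sigma_i\cap\tau_j|}N-\frac1q\Big)\ge1-\delta^*-O(1/L).\qquad\square$$

## 3 Mobility

*We construct colorings with the profile (1) and connect them by moves. The probabilistic input is that every large vertex set contains an independent set of almost the first moment size. The connection itself is deterministic.*

### 3.1 The building blocks

Fix $0<u'<u$ and define
$$x(g)=1+\frac gL+\frac{u'-g}{L^2},\qquad a(z)=\frac{x(1+\log z)}q\quad(L^{-4}\le z\le1).$$
The function $a$ is increasing and equals $(1+o(1))/q$. Uniformly for $|g|\le5\log L$,
$$\lambda x(g)+\log x(g)=L+g-\frac{u-u'+o(1)}L, \tag{4}$$
$$\frac1{x(g)}=1-\frac gL+\frac{g^2+g-u'+o(1)}{L^2}. \tag{5}$$
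Put $r=\lceil qL^{-5/2}\rceil$. The next three lemmas hold w.h.p. in $G(c(u))$ for large $q$.

**Lemma 7.** *Every set of at most $N/L^4$ vertices is $r$-colorable. For some $\theta_0(q)>0$, every set of at most $\theta_0N$ vertices is $3$-colorable.*

*Proof.* A set that is not $b$-colorable contains, for some $s$, a set of $s$ vertices spanning at least $bs/2$ edges. In the two cases $b=r$ and $b=3$, the expected number of such sets is at most
$$\Big[\frac{eN}s\Big(\frac{2ecs}{bN}\Big)^{b/2}\Big]^s=\Big[\frac{2e^2c}b\Big(\frac{2ecs}{bN}\Big)^{b/2-1}\Big]^s .$$
In the stated ranges the bracket is at most $1/2$, and it tends to zero for each fixed $s$. So the sum over $s$ tends to zero. $\square$

**Lemma 8.** *Fix $z\in[L^{-4},1]$. Every set of at least $(z-8/q)N$ vertices contains an independent set of size $\lceil a(z)N\rceil$. Given any partition of the vertices into parts of size at most $2N/q$, this independent set can be chosen with at most $N/(qL)$ vertices in each part.*

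Wang and Zeng [WZ26, Lemma 3.2] obtain independent sets in all large subsets to leading order. We need relative precision $o(L^{-2})$, and Appendix A obtains it by a different method.

**Lemma 9.** *Fix $\delta\in(0,1)$ and put $k'=\lceil(1-\delta)q/x(\bar g)\rceil$. There are $k'$ independent sets covering at least $(1-\delta-L^{-8})N$ vertices.*

This is proved in Appendix B.

### 3.2 All greedy colorings lie in one cluster

Coloring a random graph by removing nearly largest independent sets goes back to Bollobás [Bol88]; for the role of class profiles in dense graphs see [HP23].

Fix $\delta\in(0,1]$. Put $z_0=\delta$ and $z_{j+1}=z_j-a(z_j)$, and stop at the first $k$ with $z_k\le L^{-4}$. As $a$ is increasing, $k\le1+\int_{L^{-4}}^\delta dz/a(z)$. Set $k'=0$ if $\delta=1$. Then (1) and (5) give
$$k+k'\le q\Big(1-\frac{u'-\Phi(\delta)+o(1)}{L^2}\Big). \tag{6}$$

Assume the conclusions of Lemma 7, and of Lemma 8 for $z_0,\dots,z_{k-1}$. They also hold in every spanning subgraph $H$ of $G(c)$. Call a coloring of $H[U]$ *$j$-greedy* if $|U|\le z_jN$ and:

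- for $j=k$, it uses at most $r+1$ colors;
- for $j<k$, its restriction to $U\setminus I$ is $(j+1)$-greedy, where the *leading class* $I$ is either empty or a color class of size at most $2N/q$.

A $j$-greedy coloring uses at most $k-j+r+1$ colors. Every $U$ with $|U|\le z_jN$ has one. For $j=k$ use Lemma 7. For $j<k$ take $I=\emptyset$ if $|U|\le z_{j+1}N$, and otherwise take $I$ from Lemma 8.

**Proposition 10.** *Let $P$ be a palette of at least $k-j+3r+3$ colors. Any two $j$-greedy $P$-colorings of $H[U]$ are joined by at most $2\cdot3^{k-j}N$ moves through $P$-colorings of $H[U]$.*

As in [AF18], the proof holds one class fixed and uses induction. To do this with nearly largest classes, we pass through a third class disjoint from both leading ones.

*Proof.* Call the colorings $\sigma$ and $\tau$. If $j=k$, at least $r+1$ colors are used by neither. Move the classes of $\sigma$ to these colors, and then give each vertex its color in $\tau$.

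Let $j<k$. Let $I,I'$ be the leading classes of $\sigma,\tau$, with colors $\alpha,\alpha'$. An empty leading class is assigned a color of $P$ that its coloring does not use. Pick $\beta\in P\setminus\{\alpha,\alpha'\}$.

If $|U|\ge(z_j-4/q)N$, Lemma 8 gives an independent set $J\subseteq U\setminus(I\cup I')$ of size $\lceil a(z_j)N\rceil$. Otherwise put $J=\emptyset$. In both cases $|U\setminus J|\le z_{j+1}N$. If $j+1<k$, then also $|U\setminus(I\cup J)|\le z_{j+2}N$, because $a(z_j)\ge a(z_{j+1})$.

Let $\omega$ give color $\alpha$ to $I$ and color $\beta$ to $J$. On the rest of $U$ it uses other colors of $P$: a $(j+2)$-greedy coloring if $j+1<k$, and an $r$-coloring if $j+1=k$. The restrictions of $\omega$ to $U\setminus I$ and to $U\setminus J$ are then both $(j+1)$-greedy. Define $\omega'$ in the same way from $I',\alpha',J,\beta$.

Now apply the induction hypothesis three times:

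1. Go from $\sigma$ to $\omega$, keeping $I$ fixed and using $P\setminus\{\alpha\}$.
2. Go from $\omega$ to $\omega'$, keeping $J$ fixed and using $P\setminus\{\beta\}$.
3. Go from $\omega'$ to $\tau$, keeping $I'$ fixed and using $P\setminus\{\alpha'\}$. $\square$

**Proof of Theorem 2(a) —** Choose $\delta>0$ with $\delta(u)-\varepsilon/2<\delta<\delta(u)$, and then $u'\in(\Phi(\delta),u)$. Take the sets of Lemma 9. Let $U$ be a set of $\lfloor\delta N\rfloor$ vertices containing as many uncovered vertices as possible. By Lemma 7, its complement can be colored with $k'+r$ colors. Since $r=o(q/L^2)$, inequality (6) leaves $k+3r+3$ further colors for $U$.

Complete the coloring by any $0$-greedy coloring of $U$, and call the result $\sigma$. Its classes have size at most $2N/q$ by Lemma 3. Complete it a second time, choosing each leading class by Lemma 8 with respect to the partition $\sigma$, and call the result $\tau$. By Proposition 10, $\sigma$ and $\tau$ lie in one cluster.

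The overlap is $q/N$ times the average, over vertices, of the size of the cell $\sigma_i\cap\tau_j$ containing the vertex. This size is at most $N/(qL)$ for all but $N/L^4$ vertices of $U$. It is always at most $(1+2/L)N/q$. Hence $Q\le1-\delta+o(1)$. $\square$

## 4 Where does the best incremental algorithm stop?

*New edges destroy the classes that a confined cluster has to keep. In the mobile cluster, the classes can be renewed faster than they are damaged.*

### 4.1 Above the threshold

**Proof of Theorem 1(b) —** Choose $u<u_1<1$ and $\delta(u_1)<\delta^*<1$. Take $\gamma$ from Proposition 6 for $u_1$. Condition on the history up to connectivity $c(u_1)$, and let $\sigma$ be the coloring held at that moment. Another $(u_1-u)qN/L+O(1)$ edges are still to arrive.

In each class of $\sigma$ with at least $0.9N/q$ vertices, greedily collect vertex-disjoint new edges. While fewer than $N/(qL)$ have been collected, at least $0.8N/q$ vertices of the class are uncovered, and they span no edge. The next edge is then collected with probability at least $0.6/q^2$. By the Chernoff bound, w.h.p. every such class receives at least $(u_1-u)N/(2qL)$ disjoint edges.

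Suppose the algorithm reaches $c(u)$ with rearrangements of size at most $\gamma N$, and ends at $\tau$. All its outputs after $\sigma$ are colorings of $G(c(u_1))$. By Proposition 6, at least $(1-\delta^*)q$ classes of $\sigma$ are matched to classes of $\tau$. Each collected edge in $\sigma_i$ has an end outside $\tau_j$, so
$$\sum_{\text{matched}}|\sigma_i\setminus\tau_j|\ge\frac{(1-\delta^*)(u_1-u)}{2L}\,N .$$
For large $q$ this contradicts Lemma 4 for $G(c(u_1))$. $\square$

The same proof shows that it does not help to split a rearrangement into many small steps that respect the earlier edges.

### 4.2 Below the threshold

The algorithm follows the paths of Proposition 10 with a delay, and protects the edges that arrive meanwhile with ten reserved colors.

Put $T=\lceil\theta N\rceil$ and $S=\lceil\log^2N\rceil$, where $\theta=\theta(q)<\theta_0/5$ is small. At time $t$, let $X_t$ be the set of ends of the last $2T$ edges, and $Y_t$ the set of ends of the last $2S$ edges. For $t\le0$ the graph $G_t$ is empty.

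**Lemma 11.** *If $\theta$ is small enough, then w.h.p. for all $t\le cN/2$:*

*(i) the components of $G_t[X_t]$ that meet $Y_t$ have at most $8S$ vertices in total;*

*(ii) $G_t[Y_t]$ has maximum degree at most $3$.*

*Proof.* Three of the last $2S$ edges share a vertex with probability $O(S^3/N^2)$. Two earlier edges lie inside $Y_t$ with probability $O(S^4/N^2)$. A union bound over $t$ gives (ii).

For (i), condition on the last $2S$ edges and put $b=4S\ge|Y_t|$. If (i) fails, there are a set $B\subseteq X_t\setminus Y_t$ of $b$ vertices and a forest of $b$ edges of $G_t$ that gives each vertex of $B$ a parent in $B\cup Y_t$. There are at most $\binom Nb(2b)^b\le(2eN)^b$ choices for the set and the forest.

Call the last $2T$ edges *recent*. At least $2S$ recent edges touch $B$. So either $S$ forest edges are recent, or $S$ recent edges outside the forest touch $B$. Given $O(S)$ other positions of the list, a position holds a specified pair with probability at most $3/N^2$, and touches $B$ with probability at most $3b/N$. The two alternatives therefore have probabilities at most
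$$2^b\Big(\frac{2c}N\Big)^{b-S}\Big(\frac{7\theta}N\Big)^S\qquad\text{and}\qquad\Big(\frac{2c}N\Big)^b\binom{2T}S\Big(\frac{3b}N\Big)^S .$$
Each is at most $(4c/N)^b(66\theta)^S$. Thus (i) fails at time $t$ with probability at most $2\,[66\theta(8ec)^4]^S$, which is $o(1/N)$ for small $\theta$. $\square$

**Proof of Theorem 1(a) —** Take $\delta=1$ and $1<u'<u$. Split the colors into palettes $P_0,P_1,P_2,P_3$ of sizes $q-10,3,3,4$. By (6), $|P_0|\ge k+3r+3$. Assume the conclusions of Lemmas 7, 8 and 11; the algorithm gives up if an object it needs does not exist. It has three layers, and only the last is output.

*First layer.* At time $iT$ find a $0$-greedy $P_0$-coloring $\beta^i$ of $G_{iT}$. Both $\beta^i$ and $\beta^{i+1}$ are $0$-greedy for $G_{iT}$, so Proposition 10 joins them in that graph. Find such a path at time $(i+1)T$ and follow it during the next $T$ steps, at $C_1=\lceil2\cdot3^k/\theta\rceil$ moves per step. Up to time $T$ stay at $\beta^0$. This defines a coloring $\beta^{(t)}$ of $G_{t-2T}$ at every time $t$.

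*Second layer.* At time $t=iS$ define a coloring $\pi^i$ of $G_t$. Outside $X_t$ it equals $\beta^{(t)}$. On $X_t$ it uses $P_1$, as follows.

- A component of $G_t[X_t]$ that misses $Y_t$ lies in $X_{t-S}$ and has no edge newer than $t-S$. It keeps its colors from $\pi^{i-1}$.
- The other components are colored afresh, by Lemma 7.

The coloring is proper because every edge outside $G_{t-2T}$ has both ends in $X_t$.

At most $2S$ vertices leave $X_t$ in $S$ steps. By Lemma 11(i), $\pi^i$ and $\pi^{i+1}$ therefore differ on at most $(C_1+10)S$ vertices. To join them in $G_{iS}$, move these vertices to a $P_2$-coloring, again by Lemma 7, and then to their colors in $\pi^{i+1}$. Follow this path during the $S$ steps after time $(i+1)S$, and stay at $\pi^0$ up to time $S$. This defines a coloring $\pi^{(t)}$ of $G_{t-2S}$ with at most $2(C_1+10)$ changes per step.

*Third layer.* Output $\pi^{(t)}$ outside $Y_t$ and a $P_3$-coloring on $Y_t$. To maintain the latter, recolor the two ends of $e_t$ greedily, which Lemma 11(ii) allows. The output is a coloring of $G_t$ and depends only on $e_1,\dots,e_t$. At most two vertices leave $Y_t$ per step, so every rearrangement has size at most $2C_1+24$. $\square$

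**Rearranging only when needed —** The algorithms of [KK07, Zde08] act only when the new edge is monochromatic. To obtain such an algorithm, run ours in the background and copy its output at each conflict. Every $q$-coloring has at least $N^2/(3q)$ monochromatic pairs, so w.h.p. all gaps between conflicts are $O(\log N)$. The rearrangements then have size $O(\log N)$ each and $O(N)$ in total, up to the same threshold.

## Conclusions and perspectives

### Key results

For large $q$, the best incremental algorithm with small rearrangements passes far beyond the clustering and rigidity transitions. It nevertheless stops before freezing, as the argument of [Zde08] anticipates, by a margin of $(2+o(1))q/\log q$. What stops it is the entropy cost of the unequal class sizes that a cluster needs in order to renew itself.

### Some open problems

**(A) Computing time —** Our algorithm searches for nearly largest independent sets. It says nothing about polynomial time coloring beyond $q\log q$.

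**(B) The constant —** Our bound on the rearrangements is exponential in $q$. Does a polynomial bound hold for every $u>1$?

**(C) Fixed number of colors —** We have not shown that the transition is sharp at fixed $q$, and the proofs give no information for small $q$.

## Appendix A: Independent sets in every large subset

Lemma 8 needs a lower tail bound strong enough for a union over $2^N$ sets. We use the inequality
$$-(1-y)\log(1-y)-2y\log y-Ay\le y\,(1-A-2\log y)\le2e^{-(A+1)/2}\qquad(0\le y\le1), \tag{7}$$
and reverse hypercontractivity in the following form [MOS13, Corollary 1.9 and Theorem 1.14]. Let $G$ be a point of a finite product probability space, and obtain $G'$ by resampling each coordinate independently with probability $\kappa$. Then for all events $\mathcal A,\mathcal B$,
$$\mathbb P(G\in\mathcal A,\ G'\in\mathcal B)\ge\big(\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\big)^{2/\kappa}. \tag{8}$$

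**Proposition 12.** *Let $D$ be a large constant and $\eta=D^{-1/30}$. Let $\rho\in[D^{-1},D^{-0.9}]$ satisfy $D\rho/2\le\log(e/\rho)-\eta$, and let $np\to D$. For large $n$, the following holds in $G(n,p)$ with probability at least $1-e^{-\sqrt D\,n}$. For every partition of the vertices into parts of size at most $n/\sqrt D$, there is an independent set of size at least $(1-3\eta)\rho n$ with at most $2\eta\rho n$ vertices in each part.*

That small overlaps improve a lower tail is an idea from spin glasses [Tal03]. The second step below is a variant of pinning [Mon08].

*Proof.* **Second moment —** Put $s=\lceil\rho n\rceil$ and $\ell=\log(e/\rho)$. Let $Z$ count the independent $s$-sets, and $Z_j$ the ordered pairs of them with $j=zs$ common vertices. Using $h(t)\ge t\log(e/t)-t^2$,
$$\frac{\mathbb EZ_j}{(\mathbb EZ)^2}\le\binom sj^2\binom nj^{-1}(1-p)^{-\binom j2}\le e^{sf(z)+o(n)},$$
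$$f(z)=-z\log z-2(1-z)\log(1-z)-\ell z(1-z)-(\eta-\rho)z^2 .$$

For $z\le1/2$ we have $f(z)\le z[\log(e\rho/z)+\ell z]$. This is at most $\rho+400\ell\rho^2\le2\rho$ when $z\le20\rho$. On $[20\rho,1/2]$ the bracket is convex and at most $-1$ at both ends, so $f\le-20\rho$. For $z\ge1/2$, inequality (7) with $y=1-z$ and $A=\ell/2$ gives $f\le\rho^{1/4}-(\eta-\rho)/4\le-20\rho$.

By the Paley–Zygmund inequality, $\mathbb P(Z\ge\mathbb EZ/2)\ge e^{-2\rho s-o(n)}$. By Markov's inequality, $Z'=\sum_{j\ge20\rho s}Z_j$ exceeds $e^{-10\rho s}(\mathbb EZ)^2/4$ with probability at most $e^{-10\rho s+o(n)}$. So the event
$$\mathcal A=\{Z>0,\ Z'\le e^{-10\rho s}Z^2\}$$
has probability at least $e^{-n}$.

**A spread family —** Fix $G\in\mathcal A$. For a nonempty family $\mathcal F$ of independent $s$-sets, let $\mu\in[0,1]^n$ be the mean of their indicator vectors. Choose $\mathcal F$ to maximize $\|\mu\|_2^2+\sqrt n\log|\mathcal F|$, and let $I,I'$ be independent uniform members of it. Comparison with the full family gives $|\mathcal F|\ge e^{-\sqrt n}Z$. Hence
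$$\|\mu\|_2^2=\mathbb E|I\cap I'|\le20\rho s+se^{2\sqrt n-10\rho s}\le21\rho s .$$

For a vertex $v$ with $0<\mu_v<1$, split $\mathcal F$ into the sets that contain $v$ and those that do not, with means $\mu^1$ and $\mu^0$. By maximality,
$$\mu_v\|\mu^1-\mu\|_2^2\le\mu_v\|\mu^1\|_2^2+(1-\mu_v)\|\mu^0\|_2^2-\|\mu\|_2^2\le\sqrt n\,h(\mu_v).$$
The covariance of the events $v\in I$ and $w\in I$ is $\mu_v(\mu^1_w-\mu_w)$. So the squared covariances sum to at most $n^{3/2}$. Only $O(n^{3/2})$ pairs have covariance above $\rho^2$; call them *exceptional*.

Remove from $I$ all vertices with $\mu_v>21\rho/\eta$, and call the result $I^\circ$. Then
$$\mathbb E|I^\circ|\ge(1-\eta)s,\qquad \mathbb P(v,w\in I^\circ)\le442\rho^2/\eta^2\ \text{ for non-exceptional pairs}. \tag{9}$$

**Resampling —** Let $\mathcal B$ be the event that the conclusion fails, and suppose $\mathbb P(\mathcal B)>e^{-\sqrt D\,n}$. With $\kappa=D^{-1/4}$, inequality (8) gives $\mathbb P(G\in\mathcal A,\,G'\in\mathcal B)\ge e^{-3D^{3/4}n}$.

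Given $G\in\mathcal A$, each non-edge becomes an edge of $G'$ independently with probability $\kappa p$. By the Chernoff bound, there are more than $4D^{3/4}n$ new edges with probability at most $e^{-4D^{3/4}n}$. The expected number of new edges on exceptional pairs is $O(\sqrt n)$, so there are more than $\eta s/2$ of them with probability $e^{-\Omega(n\log n)}$. We can therefore fix $G\in\mathcal A$ and $G'\in\mathcal B$ for which neither happens.

Let $E$ be the number of edges of $G'$ inside $I^\circ$. Take a partition $(V_i)$ witnessing $G'\in\mathcal B$, and put $W=\sum_i|I^\circ\cap V_i|^2$. By (9) and $\rho\le D^{-0.9}$,
$$\mathbb EE\le4D^{3/4}n\,\frac{442\rho^2}{\eta^2}+\frac{\eta s}2\le\eta s,\qquad \mathbb EW\le\frac{442\rho^2}{\eta^2}\,\frac{n^2}{\sqrt D}+O(n^{3/2})\le\eta^2s^2 .$$
So some outcome has $|I^\circ|-E-W/(\eta s)\ge(1-3\eta)s$. In this outcome $W\le3\eta^2s^2$. Deleting one end of each of the $E$ edges leaves an independent set of $G'$ with both required properties. This contradicts the choice of the partition. $\square$

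**Proof of Lemma 8 —** Put $z'=z-8/q$, $n=\lceil z'N\rceil$, $D=cz'=q^{1+o(1)}$ and $\rho=(1+L^{-3})a(z)/z'$. Then $D\rho\sim2L$, and (4) gives
$$\log(e/\rho)-D\rho/2=(u-u'+o(1))/L\ge\eta .$$
For large $q$ we also have $(1-3\eta)\rho n\ge a(z)N$, $2\eta\rho n\le N/(qL)$ and $2N/q\le n/\sqrt D$. Apply Proposition 12 to every set of $n$ vertices. The total failure probability is at most $2^Ne^{-\sqrt D\,n}\le e^{-N}$. $\square$

## Appendix B: The second moment for partial colorings

We prove Lemma 9 by combining a second moment bound with concentration, following Frieze [Fri90].

Put $a=(1-\delta)/k'=(1+o(1))/q$ and $\Lambda=ca/2$. Since $qa\le x(\bar g)$, equation (4) gives $\Lambda+\log a\le\bar g$. Let $Z$ count the ordered families of $k'$ disjoint independent sets of size $\lfloor aN\rfloor$. Give the uncovered vertices the index $0$, and put $a_0=\delta$ and $a_i=a$ for $i\ge1$. By Stirling's formula, $\mathbb EZ^2/(\mathbb EZ)^2\le e^{N\max F+o(N)}$, where
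$$F=-\sum_{i,j\ge0}m_{ij}\log\frac{m_{ij}}{a_ia_j}+\frac c2\sum_{i,j\ge1}m_{ij}^2 .$$
The maximum is over nonnegative matrices with row and column sums $(a_i)$.

Call an entry *large* if $i,j\ge1$ and $m_{ij}>0.9/q$. Each row and each column has at most one large entry. Let $s\le1-\delta$ be their sum. Let $\alpha_i,\beta_j$ be the row and column sums of the other entries, and put $\mu_{ij}=\alpha_i\beta_j/(1-s)$. The $\mu_{ij}$ sum to $1-s$, and $\mu_{ij}\le a^2/\delta$ for $i,j\ge1$.

Over the entries that are not large, we therefore have $\sum m_{ij}\log(m_{ij}/\mu_{ij})\ge\sum\psi(m_{ij},\mu_{ij})$. By (2), these entries contribute to $F$ at most
$$L^{-19}+(1-s)\log(1-s)-\sum_i\alpha_i\log\frac{\alpha_i}{a_i}-\sum_j\beta_j\log\frac{\beta_j}{a_j}.$$
Only rows and columns with a large entry contribute to the last two sums.

Write a large entry as $a(1-y)$, so that $y\le0.2$ and $\alpha_i=\beta_j=ay$. Together with its row and column terms, it contributes
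$$a\big[(1-y)(\Lambda+\log a)-(1-y)\log(1-y)-2y\log y-\Lambda y(1-y)\big]\le a\big[(1-y)\bar g+2q^{-1/4}\big],$$
by (7) with $A=L/2$. Altogether
$$F\le2L^{-19}+(1-s)\log(1-s)+s\bar g\le2L^{-19},$$
because $(1-s)\log(1-s)+s\bar g$ is convex and vanishes at $s=0$ and at $s=1-\delta$. Hence $\mathbb P(Z>0)\ge e^{-3L^{-19}N}$.

Let $X$ be the largest number of vertices covered by $k'$ independent sets. Changing the edges at one vertex changes $X$ by at most one. Azuma's inequality gives
$$\mathbb P(|X-\mathbb EX|\ge L^{-9}N)\le2e^{-L^{-18}N/2}.$$
This is smaller than $\mathbb P(Z>0)$, so $\mathbb EX\ge(1-\delta-L^{-9})N-k'$. A second use of the same inequality proves Lemma 9. $\square$
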